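\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{Dependence and Relevance Beyond Binary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{definition}{\par\vspace{1ex}\noindent{\bf Definition }}{\par\vspace{1ex}}
\newenvironment{proof}{\par\noindent{\bf Proof: }}{ $\Box$\par\vspace{1ex}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\maketitle

\begin{abstract}
\noindent Geiger and Heckerman proved that probabilistic relevance is
transitive for strictly positive binary distributions and for regular
Gaussian distributions. We determine what replaces transitivity when
variables have more values: we characterize all relevance relations
that can occur when only a prescribed set of the variables is binary.
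We also ask how many variables can be pairwise coupled and yet pairwise
irrelevant. If $k$ of the other variables are ternary and the rest are
binary, the maximum is exactly $2^k$. For odd domain sizes
$d_1,\ldots,d_k\ge3$ it is asymptotic to $\prod(d_i+1)/2$ as $k$ grows.
For Gaussian vectors of dimensions $r_1,\ldots,r_k$ it is exactly
$1+\sum(r_i-1)$. Neither positivity nor regularity is assumed.
\end{abstract}

\section{Introduction}

An expert who helps to build a Bayesian network can often say whether
one variable could ever be informative about another. It is harder to
say whether the domain falls into independent parts that separate the
two. The first question asks whether the variables are {\em relevant},
that is, dependent given some set of other variables. The second asks
whether they are {\em uncoupled}.

Geiger and Heckerman [1990, 1993] showed that ``relevant'' and
``coupled'' mean the same thing exactly when relevance is transitive.
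Their main theorem is that relevance is transitive for strictly positive
binary distributions and for regular Gaussian distributions, and they
conjectured that positivity and regularity can be omitted (see also
[Geiger and Heckerman, 1998]). The restriction to two values is more
serious. A single ternary variable can destroy transitivity, and their
theorem then gives no information, even about the variables that are
binary.

We extend their theorem to all distributions with finite domains, and to
all jointly Gaussian vectors. Our first result (Theorem~\ref{main})
describes exactly which relevance relations can occur when the variables
in a given set $B$ are binary and the others are unrestricted. When $B$
contains every variable, the description reduces to transitivity.

Our second result (Theorem~\ref{count}) takes the domain sizes into
account. Call a set of variables {\em scattered} if its members are
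pairwise coupled and pairwise irrelevant. Transitivity says that no
scattered set has more than one member. We show that $k$ non-binary
variables with $d_1,\ldots,d_k$ values, together with any number of
binary ones, can hold together a scattered set of size at most
$(1+O(k^{-1/2}))\prod(d_i+1)/2$. The product is attained whenever the
$d_i$ are odd, and for ternary variables it is the exact maximum. For
Gaussian vectors we find the exact maximum in all cases
(Theorem~\ref{gauss}), and it is linear rather than exponential.

The conjectured transitivity without positivity or regularity is the
simplest case of these results. We do not count it as the contribution
of this article. Its binary half can also be deduced quickly from the
criterion of Shpilka and Volkovich [2010] for a multilinear polynomial
to have factors in disjoint sets of variables.

Later work on dependence in restricted families has gone in other
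directions. Becker et al.\ [2000] treat positive binary and Gaussian
distributions that factor over a tree. Pe\~na et al.\ [2006] identify
the variables relevant to a target under positivity, composition, and
weak transitivity. \v{S}ime\v{c}ek [2026] lists all independence
structures of four binary variables. The closest result to our count is
the splitting theorem of Lovitz and Petrov [2021] for product tensors,
which yields the upper bound when the scattered set is accompanied by
just one other variable. We know of no earlier characterization of
relevance for mixed domain sizes, and of no earlier sharp bound for
several non-binary variables.

Section~2 fixes the terminology, and Section~3 shows how to remove
binary variables without disturbing relevance or coupling. The
characterization occupies Section~4. Section~5 presents the bounds on
scattered sets and the distributions that attain them. The upper bounds
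are proved in two appendices.

\section{Relevance Graphs}

Let $P$ be a distribution over a finite set $U$ of variables. Until we
reach Gaussian distributions, each variable has finitely many values,
and it is {\em binary} if it has two. Zero probabilities are allowed.
We write $P_T$ for the marginal of $P$ over $T$. Inside a probability,
the name of a set of variables stands for one of its values. Inside an
independence statement, juxtaposition stands for union.

For disjoint $X,Y,Z\subseteq U$, the statement $I(X,Y\mid Z)$ means that
\begin{equation}
P(X,Y,Z)\,P(Z)-P(X,Z)\,P(Y,Z)=0
\label{ci}
\end{equation}
for all values. This relation is symmetric in $X$ and $Y$, and satisfies
\[
I(X,YW\mid Z)\iff I(X,Y\mid Z)\ \&\ I(X,W\mid ZY).
\]
The two implications from left to right are {\em decomposition} and
{\em weak union}, and the converse is {\em contraction} [Pearl, 1988].

\begin{definition}
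[Geiger and Heckerman, 1993] Two distinct variables $x$ and $y$ are
{\em relevant} if $I(x,y\mid Z)$ fails for some
$Z\subseteq U\setminus\{x,y\}$, and {\em irrelevant} otherwise. They are
{\em uncoupled} if $I(A,U\setminus A\mid\emptyset)$ holds for some $A$
that contains $x$ but not $y$, and {\em coupled} otherwise.
\end{definition}

\begin{definition}
The {\em relevance graph} $G(P)$ is the undirected graph over $U$ whose
links are the relevant pairs. A {\em clique} is a set of pairwise linked
nodes. The distribution $P$ is {\em transitive} if every connected
component of $G(P)$ is a clique.
\end{definition}

For example, let $x$ and $y$ be independent fair coins, and let $z$
report the outcome of $x$ and, only if that outcome is heads, the outcome
of $y$. Then $z$ has three values and depends on both coins. The coins
remain independent given $z$, because $z$ determines $x$. Hence $G(P)$
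is the path $x-z-y$, and $P$ is not transitive.

The next two lemmas are known. The first is a form of the composition
property of irrelevance in [Geiger and Heckerman, 1993]. The second is
the weak transitivity of a binary variable [Dawid, 1979; Pearl, 1988].

\begin{lemma}
\label{components}
(a) If no link of $G(P)$ joins the disjoint sets $A$ and $A'$, then
$I(A,A'\mid Z)$ holds for every $Z$ disjoint from both.
(b) Two variables are coupled iff they are connected in $G(P)$.
\end{lemma}

\begin{proof}
Let $A=\{a_1,a_2,\ldots\}$ and $A'=\{b_1,b_2,\ldots\}$. All the
statements $I(a_i,b_j\mid Za_1\cdots a_{i-1}b_1\cdots b_{j-1})$ hold.
Contraction over $j$ and then over $i$ gives (a). In particular, each
component of $G(P)$ is independent of its complement. Conversely, if
$I(A,U\setminus A\mid\emptyset)$ holds, then by decomposition and weak
union no link leaves $A$. This proves (b).
\end{proof}

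Every link of $G(P_T)$ is a link of $G(P)$. Thus variables that are
relevant, or coupled, in a marginal remain so in every larger marginal.

\begin{lemma}
\label{weak}
Let $e$ be a binary variable outside the disjoint sets $X$ and $Y$. Then
\[
I(X,Y\mid\emptyset)\ \&\ I(X,Y\mid e)\iff
I(X,Ye\mid\emptyset)\ \vee\ I(Xe,Y\mid\emptyset).
\]
\end{lemma}

\begin{proof}
The right side implies the left by decomposition and weak union. Assume
the left side, and let $\lambda=P(e=1)$. The case $\lambda\in\{0,1\}$ is
trivial. Otherwise, $P(X,Y)-P(X)P(Y)$, which is zero, equals
\[
\lambda(1-\lambda)\,[P(X\mid e=1)-P(X\mid e=0)]\,
[P(Y\mid e=1)-P(Y\mid e=0)].
\]
So one bracket vanishes identically, and $e$ is independent of $X$ or of
$Y$. Contraction gives the right side.
\end{proof}

\section{Removing Binary Variables}

Summing a variable out can erase a dependence, and so can observing it.
For a binary variable, almost any noisy observation, or {\em virtual
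evidence} in the sense of Pearl [1988], avoids both losses. The reason
is that Equation~\ref{ci} is quadratic in the weight of the evidence.
(For two binary variables, the same quadratic expression underlies the
factorization criterion of Shpilka and Volkovich [2010].)

\begin{theorem}
\label{remove}
Let $W\subseteq U$ be a set of binary variables. There is a distribution
$Q$ over $U\setminus W$ such that, for every $T\subseteq U\setminus W$,
two members of $T$ are relevant in $Q_T$ iff they are relevant in
$P_{T\cup W}$, and are coupled in $Q_T$ iff they are coupled in
$P_{T\cup W}$.
\end{theorem}

\begin{proof}
The variables can be removed one at a time, so let $W=\{e\}$. For $t>0$
consider the measure $P(\,\cdot\,,e=0)+tP(\,\cdot\,,e=1)$ over
$U\setminus\{e\}$. For each choice of $X,Y,Z$ and of their values, the
left side of Equation~\ref{ci}, computed for this measure, is a
polynomial $D(t)$ of degree at most two. Its constant term and its
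coefficient of $t^2$ are the expressions that test $I(X,Y\mid Ze)$ at
$e=0$ and at $e=1$. Its value at $t=1$ is the expression that tests
$I(X,Y\mid Z)$. The polynomial is zero iff these three numbers are zero.

There are finitely many such polynomials. Choose a $t>0$ that is a root
of none of the nonzero ones, and normalize the measure to obtain $Q$.
Then
\begin{equation}
I_Q(X,Y\mid Z)\iff I_P(X,Y\mid Z)\ \&\ I_P(X,Y\mid Ze).
\label{generic}
\end{equation}
The claim about relevance follows at once. Next, let $\{X,Y\}$ be a
partition of $T$. By Equation~\ref{generic} and Lemma~\ref{weak}, $X$
and $Y$ are independent in $Q$ iff $e$ can be added to one of them so
that the resulting sets are independent in $P$. This is the claim about
coupling.
\end{proof}

\begin{theorem}
\label{path}
Let $B$ be a set of binary variables. Every two coupled variables are
joined in $G(P)$ by a path that has no interior node in $B$.
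\end{theorem}

\begin{proof}
Let $x$ and $y$ be coupled, and apply Theorem~\ref{remove} with
$W=B\setminus\{x,y\}$. They are coupled in $Q$, so a path joins them in
$G(Q)$. Its links are links of $G(P)$.
\end{proof}

In particular, every binary distribution is transitive. Moreover, if all
findings in a diagnostic model are binary, then a finding is coupled
with the hypothesis variable iff it is relevant to it, however many
hypotheses there are. So the two types of similarity networks in [Geiger
and Heckerman, 1993] agree for such models. The implication from which
those authors derive transitivity also follows, under weaker assumptions.

\begin{corollary}
Let $e$ be binary with $0<P(e=1)<1$. Let $\{X_1,X_2\}$, $\{Y_1,Y_2\}$,
and $\{Z_1,Z_2\}$ be partitions of $U\setminus\{e\}$ into sets that are
independent marginally, given $e=0$, and given $e=1$, respectively. Let
$R_i=X_i\cap Y_i\cap Z_i$. If the variables outside $R_1\cup R_2$ are
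binary, then $I(R_i,U\setminus R_i\mid\emptyset)$ holds for $i=1$ or for
$i=2$.
\end{corollary}

\begin{proof}
We may assume that $R_1$ and $R_2$ are nonempty. Viewed as two single
variables they are irrelevant, and hence uncoupled by Theorem~\ref{path}.
Of two independent parts that separate them, let $A$ be the one without
$e$, and say $R_1\subseteq A$. Conditioning on $e$ does not change $P_A$,
so no link of $G(P_A)$ crosses any of the three partitions. Thus
$I(R_1,A\setminus R_1\mid\emptyset)$ holds. Together with
$I(A,U\setminus A\mid\emptyset)$, this gives the conclusion.
\end{proof}

\section{Admissible Graphs}

Theorem~\ref{path} gives a necessary condition on relevance graphs. We
now strengthen it to one that is also sufficient. Informally, a binary
variable can be relevant to two variables that are irrelevant to each
other only if the two dependencies are never in force together. Some
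non-binary variables must therefore switch them on and off, and the
switches must be coordinated.

\begin{definition}
Let $G$ be a graph over $U$, let $B\subseteq U$, and let $N=U\setminus B$.
A {\em carrier} of a link $f=\{x,y\}$ is a nonempty set $N_f$ such that
$f\cap N\subseteq N_f\subseteq N$ and $f\cup N_f$ is a clique. Two sets of
nodes {\em touch} if they intersect or a link joins them.
\end{definition}

\begin{definition}
The pair $(G,B)$ is {\em admissible} if, in every component of $G$ that
is not a clique, each link can be given a carrier so that any two links
with a common end in $B$ have touching carriers.
\end{definition}

If $B=U$ there are no carriers, and admissibility is transitivity. If
$B=\emptyset$, every graph is admissible. A cycle of length four with one
node in $B$ satisfies the conclusion of Theorem~\ref{path}, but it is not
admissible: the two links at that node have only one carrier each, and
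these do not touch.

We obtain carriers from minimal conditioning sets. The second half of the
next proof is an implication among four variables of the kind studied by
Spohn [1994].

\begin{lemma}
\label{witness}
Suppose that $I(x,y\mid S)$ fails and that $I(x,y\mid S')$ holds for every
proper subset $S'$ of $S$. Then $C=S\cup\{x,y\}$ is a clique of $G(P_C)$.
\end{lemma}

\begin{proof}
Let $w\in S$ and $R=S\setminus\{w\}$. If $I(y,w\mid Rx)$ held, then with
$I(y,x\mid R)$ it would give $I(y,xw\mid R)$, and so $I(x,y\mid S)$.
Hence $w$ is linked to $y$, and by symmetry to $x$.

Now let $w,w'\in S$ be distinct, let $R=S\setminus\{w,w'\}$, and suppose
that $I(w,w'\mid Rxy)$ holds. Let $p$ be $P$ conditioned on any value of
$R$ that has positive probability, and discard the values of single
variables that have probability zero under $p$. In $p$, the variables $x$
and $y$ are independent marginally, given $w$, and given $w'$. Therefore
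$p(x,y)>0$ and
\[
p(x,y,w,w')=\frac{p(x,y,w)\,p(x,y,w')}{p(x,y)}
=\frac{p(x,w)\,p(x,w')}{p(x)\,p(w)}\cdot
 \frac{p(y,w)\,p(y,w')}{p(y)\,p(w')}.
\]
The first factor does not involve $y$ and the second does not involve
$x$. Thus $I(x,y\mid S)$ holds, a contradiction.
\end{proof}

\begin{theorem}
\label{main}
Let $G$ be a graph over $U$ and let $B\subseteq U$. There is a
distribution $P$ with finite domains, in which the variables of $B$ are
binary and $G(P)=G$, iff $(G,B)$ is admissible.
\end{theorem}

\begin{proof}
{\em Necessity.} Consider a component of $G=G(P)$ that is not a clique.
By Theorem~\ref{path} it contains a node of $N$. For each of its links
$f=\{x,y\}$ we find a carrier $N_f$ such that
\begin{equation}
f\cup N_f\ \mbox{ lies in one component of }\ G(P_{B\cup N_f}).
\label{local}
\end{equation}

Suppose first that $f$ meets $N$, or that $f\subseteq B$ and its ends are
uncoupled in $P_B$. Take a minimal $S$ for which $I(x,y\mid S)$ fails,
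and let $N_f=(S\cup f)\cap N$. This set is nonempty, for otherwise $x$
and $y$ would be relevant in $P_B$. Since $S\cup f\subseteq B\cup N_f$,
Lemma~\ref{witness} shows that $N_f$ is a carrier satisfying
(\ref{local}).

Suppose next that $f\subseteq B$ and its ends are coupled in $P_B$. Call
$T\subseteq N$ {\em good} if $x$ is coupled in $P_{B\cup T}$ with some
member of $T$. Replacing $x$ by $y$ gives the same good sets. The set $N$
is good; let $T$ be a minimal good set. Apply Theorem~\ref{remove} with
$W=B\setminus\{x\}$ to obtain $Q$. By that theorem and
Lemma~\ref{components}, a set $T'$ is good iff
$I_Q(x,T'\mid\emptyset)$ fails. So, in $Q$, the variable $x$ depends on
$T$ and is independent of every proper subset of $T$.

Choose $w\in T$ and let $S=T\setminus\{w\}$. By contraction,
$I_Q(x,w\mid S)$ fails. By weak union, $I_Q(x,w\mid S')$ holds for every
proper subset $S'$ of $S$. Lemma~\ref{witness} shows that $T\cup\{x\}$ is
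a clique of $G(Q_{T\cup\{x\}})$, and hence of $G(P_{B\cup T})$. The same
argument applies to $y$ with the same $T$. Thus $N_f=T$ is a carrier
satisfying (\ref{local}).

Finally, let $f$ and $g$ have a common end $b\in B$, and suppose that
$N_f$ and $N_g$ are disjoint. By (\ref{local}), all their members are
coupled with $b$ in the marginal over $B\cup N_f\cup N_g$.
Theorem~\ref{path}, applied to this marginal, gives a path from $N_f$ to
$N_g$ that stays in $N_f\cup N_g$. One of its links joins the two sets,
so they touch.

{\em Sufficiency.} We may treat the components separately and make them
independent. For a clique, give each variable the values $\pm1$ and take
$P$ proportional to $1+\frac12\prod_v v$. Every two variables are then
dependent given the rest. So assume that $G$ is connected and has
carriers as in the definition, and write $C_f=f\cup N_f$.

We first define a distribution $P^0$ from independent fair choices of
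three kinds.
\begin{itemize}
\item Each $b\in B$ is a sign $\pm1$. We put $s_{f,b}=b$ for every link
$f$ at $b$.
\item For each link $f$ and each $w\in N_f$ there is a sign $s_{f,w}$,
which is stored in $w$.
\item For each unordered pair of distinct links $f,g$ with a common end
in $B$ there is a coin, which shows $f$ or $g$. We select $w\in N_f$ and
$w'\in N_g$ that are equal or linked, and store the coin in both.
\end{itemize}
A variable in $N$ is the list of everything stored in it. Say that $f$ is
{\em on} if every coin that can show $f$ does so. Two links with a common
end in $B$ are never both on. Reading the coins from their copies in
$N_f$, define a function of the variables in $C_f$ by
\[
\phi_f=\mathbf{1}[f\mbox{ is on}]\prod_{v\in C_f}s_{f,v}.
\]
Let $P=P^0\prod_f(1+\phi_f/2)$. We claim that, for every $T\subseteq U$,
\begin{equation}
P_T=P^0_T\prod_{f:\,C_f\subseteq T}(1+\phi_f/2).
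\label{marginal}
\end{equation}
To see this, expand the product that defines $P$. Consider a term that
contains some $\phi_f$ with a node $v\in C_f\setminus T$, and fix all the
coins. The term is zero unless all its links are on. If they are, the
sign $s_{f,v}$ occurs in it exactly once. This sign is not recorded in
$T$, so the term vanishes on summing over it. The remaining terms are
functions of $T$ and give Equation~\ref{marginal}. The case $T=\emptyset$
shows that $P$ is a probability distribution.

The marginal $P^0_T$ is a constant times a product of indicators, each
saying that two linked nodes hold equal copies of a coin. Thus every
factor in Equation~\ref{marginal} is a function of a clique of $G$. If
$x$ and $y$ are not linked, no factor involves both, and
$I(x,y\mid T\setminus\{x,y\})$ holds for every $T$ containing them. So
they are irrelevant.

If $f=\{x,y\}$ is a link, fix the coins so that $f$ is on, and fix all
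signs except $s_{f,x}$ and $s_{f,y}$. This fixes every variable other than
$x$ and $y$. Any other link that uses one of these two signs is off. The
four resulting values of $P$ are therefore a positive multiple of
$1+\kappa s_{f,x}s_{f,y}/2$, with a fixed $\kappa=\pm1$. They form a
$2\times2$ table with nonzero determinant, so $I(x,y\mid U\setminus f)$
fails. Hence $G(P)=G$.
\end{proof}

The copies of a coin introduce zero probabilities, and these cannot
always be avoided. Let $G$ consist of a path $x-w-w'-z$ and a node $y$
linked to all four of its nodes, and let $B=\{x,y,z\}$. This pair is
admissible: use the carrier $\{w\}$ for the links among $x,y,w$, the
carrier $\{w'\}$ for the links among $z,y,w'$, and $\{w,w'\}$ for the
remaining link. Suppose a strictly positive $P$ had this graph. By
Lemma~\ref{witness}, $x$ depends on $y$ given a value $\mathbf S$ of some
$S\subseteq\{w\}$, and $z$ depends on $y$ given a value $\mathbf S'$ of
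some $S'\subseteq\{w'\}$. The missing links give $I(x,S'\mid yS)$ and
$I(z,S\mid yS')$. By positivity, both dependencies therefore persist given
$\mathbf S$ and $\mathbf S'$ together. Since $x$ and $z$ are irrelevant
and $y$ is binary, this contradicts Lemma~\ref{weak}. Positivity thus
restricts the possible relevance graphs once non-binary variables are
present, although it does not when all variables are binary.

Unlike transitivity, admissibility involves a choice. The next theorem
shows that no condition checkable in polynomial time can replace it,
unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}
Deciding whether $(G,B)$ is admissible is NP-complete, even when $B$ has
one member.
\end{theorem}

\begin{proof}
A choice of carriers is a certificate. For hardness, take an instance of
3SAT with at least two clauses. Create nodes $y$ and $u$, a node $x_j$ for
each clause, and a node for each occurrence of a literal. Link $y$ to all
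other nodes, $u$ to all occurrences, and $x_j$ to the occurrences in its
clause. Link two occurrences if they lie in different clauses and are not
complementary. Let $B=\{y\}$. The graph is connected and is not a clique.

A carrier of $\{y,x_j\}$ consists of $x_j$ and at most one occurrence in
clause $j$. Carriers for two different clauses touch only if they contain
linked occurrences. So admissibility yields a consistent choice of one
literal from each clause. Conversely, let $w_j$ be such a choice. Give
$\{y,x_j\}$ the carrier $\{x_j,w_j\}$, give every other link $\{y,v\}$ the
carrier $\{v\}\cup\{u\}$, and let each remaining link be its own carrier.
The carriers of the links at $y$ touch pairwise.
\end{proof}

\section{Scattered Sets}

Theorem~\ref{main} lets the non-binary variables have as many values as
they need. We now ask how badly transitivity can fail when these numbers
are prescribed.

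\begin{definition}
A set $X$ of variables is {\em scattered} if its members are pairwise
coupled and pairwise irrelevant. Let $\alpha(d_1,\ldots,d_k)$ be the
largest size of a scattered set $X$ in any distribution whose variables
outside $X$ are $z_1,\ldots,z_k$, with $d_1,\ldots,d_k$ values, and any
number of binary variables. The members of $X$ may have any finite
domains.
\end{definition}

For $k=0$, Theorem~\ref{path} gives $\alpha=1$, which contains the binary
theorem of Geiger and Heckerman.

\begin{theorem}
\label{count}
Let $k\ge1$, let $d_1,\ldots,d_k\ge3$, and let $M=\prod_i (d_i+1)/2$. Then
\[
\prod_{i=1}^k\left\lceil\frac{d_i}{2}\right\rceil
\ \le\ \alpha(d_1,\ldots,d_k)\ \le\
\min\left\{2M-2,\ \Bigl(1+\frac{16}{\sqrt{k+1}}\Bigr)M\right\}.
\]
Moreover, $\alpha(d)=d-1$, and $\alpha(3,\ldots,3)=2^k$.
\end{theorem}

When the $d_i$ are odd, the lower bound equals $M$. The theorem then
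determines $\alpha$ within a factor of two for every $k$, and within a
factor that tends to one as $k$ grows, uniformly in the $d_i$.

\vspace{1ex}
\begin{proof}
The upper bounds are proved in Appendix~A. For the lower bounds we give
two strictly positive distributions in which the members of $X$ are binary.

Divide the values of $z_i$ into $\lceil d_i/2\rceil$ cells, all of them
pairs except for one singleton when $d_i$ is odd. For a cell $\gamma$, let
$u_\gamma$ be zero outside $\gamma$ and take the values $1,-1$ on a pair
and the value $1$ on a singleton. For each sequence of cells
$a=(\gamma_1,\ldots,\gamma_k)$ introduce a variable $x_a=\pm1$, and let
$\phi_a=\prod_i u_{\gamma_i}(z_i)$. Take $P$ proportional to
$1+\frac12\sum_a x_a\phi_a$. At each point only one $\phi_a$ is nonzero,
so $P$ is strictly positive.

Observe some of the $z_i$ and sum out the others. The term of $a$ survives
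only if $\gamma_i$ contains the value of each observed $z_i$, and is the
singleton for each unobserved one. At most one $a$ qualifies. Thus the
$x_a$ are mutually independent given any set of the $z_i$, and so they are
pairwise irrelevant. Each $x_a$ depends on $z_1$ when $z_2,\ldots,z_k$ are
fixed inside $\gamma_2,\ldots,\gamma_k$. Hence the $x_a$ form a scattered
set of size $\prod\lceil d_i/2\rceil$.

For $k=1$, let $z$ be uniform on $\{1,\ldots,d\}$. For $1\le a<d$, let
$u_a$ be the Helmert contrast, equal to $1$ for $z\le a$, to $-a$ for
$z=a+1$, and to $0$ otherwise. Given $z$, let the $x_a=\pm1$ be independent
with means $u_a(z)/d$. A nonempty product of distinct $u_a$ equals the one
of smallest index, and so has mean zero. The $x_a$ are therefore mutually
independent marginally as well. Each depends on $z$, so they form a
scattered set of size $d-1$.
\end{proof}

In a Gaussian model, the counterpart of a many-valued variable is a
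vector whose coordinates are always observed together. Relevance and
coupling are defined as before, with the usual notion of conditional
independence. Here the answer is much smaller.

\begin{theorem}
\label{gauss}
Let the variables of $U$ be jointly Gaussian vectors with any covariance
matrix, singular or not. Let $X$ be scattered, and let the variables
$z_1,\ldots,z_k$ outside $X$ have dimensions $r_1,\ldots,r_k\ge1$. Then
\[
|X|\le1+\sum_{i=1}^k(r_i-1).
\]
For all $r_1,\ldots,r_k$, equality is attained by a nonsingular
distribution in which the members of $X$ are scalars.
\end{theorem}

\begin{proof}
The inequality is proved in Appendix~B. For equality, let
$m=1+\sum(r_i-1)$; the case $k=0$ is trivial. Cover $\{1,\ldots,m\}$ by
intervals $W_1,\ldots,W_k$ with $|W_i|=r_i$, each beginning at the last
point of its predecessor. Let $z_i=(x_a+\epsilon_{i,a})_{a\in W_i}$, where
all $x_a$ and $\epsilon_{i,a}$ are independent standard normal variables.
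The scalar coordinates fall into independent groups, one for each $a$.
These groups stay independent when any coordinates are observed, so the
$x_a$ are pairwise irrelevant. They are coupled because consecutive
intervals overlap.
\end{proof}

When all $r_i$ equal one, the bound says that every Gaussian distribution
is transitive.

\section{Summary}

Transitivity of relevance among binary variables is one case of a law that
holds for all finite domains. The relevance graph must be admissible, and
nothing more follows from knowing which variables are binary. For knowledge
acquisition, this means that the variables coupled with a hypothesis can be
found by asking only what is relevant to the hypothesis and to the
non-binary variables reached along the way. The largest scattered set does
not depend on the number of binary variables available. It grows
exponentially with the number of non-binary variables, but only linearly
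with the dimensions of Gaussian vectors.

Three questions are left open. When many of the $d_i$ are even, the bounds
of Theorem~\ref{count} differ in their exponential rate. We have not
characterized the relevance graphs of strictly positive distributions, which
form a smaller class. Nor have we characterized those of Gaussian vectors
when a prescribed set of them are scalars.

\section*{Appendix A: Distributions with Finite Domains}

We prove the upper bounds of Theorem~\ref{count}, after restating the
problem in a form suited to induction.

\begin{definition}
A {\em system} of type $(d_1,\ldots,d_k)$ is a distribution over variables
$x_1,\ldots,x_m$ with values $0,1$ and variables $Z=\{z_1,\ldots,z_k\}$ with
$d_1,\ldots,d_k$ values, such that $I(x_a,x_b\mid S)$ holds for all $a\ne b$
and all $S\subseteq Z$. The variable $x_a$ is {\em active} if
$I(x_a,Z\mid\emptyset)$ fails. Let $F(d_1,\ldots,d_k)$ be the supremum of
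the number of active variables. For $k=0$ it is zero.
\end{definition}

\begin{lemma}
\label{reduce}
Under the assumptions of Theorem~\ref{count},
$\alpha(d_1,\ldots,d_k)\le F(d_1,\ldots,d_k)$.
\end{lemma}

\begin{proof}
By the lower bound, it suffices to consider a scattered set $X$ with
$|X|\ge2$. Remove the binary variables outside $X$ by Theorem~\ref{remove};
the set $X$ stays scattered. For $x\in X$, Lemma~\ref{components} gives
$I(x,X\setminus\{x\}\mid Z)$. If $I(x,Z\mid\emptyset)$ also held, $x$ would
be independent of all the other variables, and so would be coupled with
none. Thus some value of $x$ has an indicator that depends on $Z$. Replacing
each $x$ by such an indicator gives a system with $|X|$ active variables.
\end{proof}

A {\em context} is a sequence $c=(c_1,\ldots,c_k)$ in which $c_i$ is a value
of $z_i$ or the symbol $*$. We identify it with the event that $z_i=c_i$
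whenever $c_i\ne*$. The {\em slice} $(i,j)$ is the set of contexts with
$c_i=j$, where $j$ may be $*$.

A function $g$ of contexts is {\em additive} if, whenever $c_i=*$, the number
$g(c)$ is the sum of $g$ over the $d_i$ contexts obtained by replacing $c_i$
with a value of $z_i$. Such a function has the following property:
\begin{equation}
\begin{array}{l}
\mbox{if $g(c)\ne0$, then for each $i$ there is a context $c'$ that differs}\\
\mbox{from $c$ exactly in coordinate $i$ and has $g(c')\ne0$.}
\end{array}
\label{two}
\end{equation}
For every number $\theta$, the function
\[
g_a^\theta(c)=\E[(x_a-\theta)\mathbf 1_c]
\]
is additive. It is not identically zero if $x_a$ is active.

The {\em minor} $(i,j)$ is obtained by conditioning on $z_i=j$, or by summing
out $z_i$ if $j=*$. It is a system whose type omits $d_i$. The variable $x_a$
is inactive in this minor iff $\E(x_a\mid c)$ is the same for all contexts $c$
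of positive probability in the slice $(i,j)$. So, if $\E(x_a\mid c)=\theta$
for one such context, then
\begin{equation}
\mbox{$x_a$ is inactive in the minor $(i,j)$}\iff
\mbox{$g_a^\theta$ vanishes on the slice $(i,j)$.}
\label{slice}
\end{equation}
When $P(z_i=j)=0$ we count every $x_a$ as inactive in the minor, and
(\ref{slice}) then holds for all $\theta$.

The next lemma is the standard orthogonality argument for pairwise
independent variables (see, e.g., [Gavinsky and Pudl\'ak, 2015]).

\begin{lemma}
\label{line}
Let $c$ be a context with $c_i=*$ and $P(c)>0$, and suppose that $n$ values of
$z_i$ have positive probability given $c$. Then at most $n-1$ of the $x_a$
depend on $z_i$ given $c$.
\end{lemma}

\begin{proof}
Let $h_a=\E(x_a\mid c,z_i)-\E(x_a\mid c)$. For $a\ne b$, both
$\Cov(x_a,x_b\mid c)$ and $\Cov(x_a,x_b\mid c,z_i)$ vanish. The law of total
covariance gives $\E(h_ah_b\mid c)=0$. So the $h_a$ are orthogonal in the
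$(n-1)$-dimensional space of functions of $z_i$ with conditional mean zero.
Finally, $h_a\ne0$ iff $x_a$ depends on $z_i$ given $c$.
\end{proof}

Below, $F$ stands for $F(d_1,\ldots,d_k)$, and $F_i$ for the same quantity
with $d_i$ omitted.

\begin{lemma}
\label{recursion}
We have $F\le\frac{d_k+1}{2}F_k+d_k-1$. If $d_k=3$, then also
$F\le\max\{2F_k,\,F_k+2\}$.
\end{lemma}

\begin{proof}
Call an active variable {\em exceptional} if it is active in at most one of the
$d_k+1$ minors $(k,j)$. The other active variables number at most
$(d_k+1)F_k/2$. Call a context $c$ with $c_k=*$ {\em full} if $P(c,z_k=j)>0$
whenever $P(z_k=j)>0$.

An exceptional variable $x_a$ depends on $z_k$ given every full context $c$.
Otherwise, $\theta=\E(x_a\mid c)$ would equal $\E(x_a\mid c,z_k=j)$ for every
$j$ of positive probability. By (\ref{slice}), $g_a^\theta$ would vanish on all
slices $(k,j)$ except at most one. By (\ref{two}) it would vanish everywhere,
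although $x_a$ is active. The context $(*,\ldots,*)$ is full, so
Lemma~\ref{line} allows at most $d_k-1$ exceptional variables. This proves the
first inequality.

Let $d_k=3$. If no variable is exceptional, at most $2F_k$ are active. Suppose
that $x_1$ is exceptional, and let $c$ be any context with $c_k=*$ and $P(c)>0$.
Then at most one of $x_2,\ldots,x_m$ depends on $z_k$ given $c$. If $z_k$ has at
most two possible values given $c$, this is Lemma~\ref{line}. If it has three,
then $c$ is full, and $x_1$ is one of the two variables that the lemma allows.

For positive weights $t=(t_1,t_2,t_3)$, let $P^t$ be the distribution over
$x_2,\ldots,x_m$ and $z_1,\ldots,z_{k-1}$ that is proportional to
$\sum_jt_jP(\,\cdot\,,z_k=j)$. Given $c$, it is a mixture of the distributions
$P(\,\cdot\mid c,z_k=j)$. Two variables $x_a,x_b$ are independent in each of
these, and one of the two has the same distribution in all of them. So they are
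independent in the mixture. Hence $P^t$ is a system.

Let $x_a$ be active in $P$ and marginally independent of $z_k$; in particular
$a\ne1$. Its mean $\theta$ is the same under $P$ and $P^t$. If it is inactive in
$P^t$, then
\[
\sum_j t_j\,g_a^\theta(c_1,\ldots,c_{k-1},j)=0
\quad\mbox{for all $c_1,\ldots,c_{k-1}$.}
\]
Since $g_a^\theta$ is additive and nonzero, these equations confine $t$ to a
proper linear subspace. Choose $t$ outside the finitely many subspaces that
arise. All such $x_a$ are then active in $P^t$, so there are at most $F_k$ of
them. By Lemma~\ref{line}, at most two variables depend marginally on $z_k$.
Thus at most $F_k+2$ variables are active.
\end{proof}

The first inequality reads $F+2\le\frac{d_k+1}{2}(F_k+2)$, so induction gives
$F\le2M-2$. For $k=1$ this is $d_1-1$. The second inequality gives $F(3)\le2$ and
then $F(3,\ldots,3)\le2^k$. The asymptotic bound needs all $k$ coordinates at once.

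\begin{lemma}
\label{boxes}
Let $L=\sum_i(d_i-1)$. Then
\[
(2k+1)(F-L)\le M+\sum_{i=1}^k(d_i+1)F_i.
\]
\end{lemma}

\begin{proof}
Take a system with $F$ active variables. Discard the inactive variables, and those
that depend marginally on some single $z_i$. By Lemma~\ref{line}, at least $F-L$
remain. For each of them let $\theta_a=\E x_a$ and $g_a=g_a^{\theta_a}$. Let
$J_i(a)$ be the set of $j$ for which $g_a$ does not vanish on the slice $(i,j)$.
By (\ref{two}), $|J_i(a)|\ge2$. The mean of $x_a$ is $\theta_a$ in every minor, so
by (\ref{slice}) the set $J_i(a)$ lists the minors $(i,j)$ in which $x_a$ is active.
Therefore
\begin{equation}
\sum_a\sum_i|J_i(a)|\le\sum_i(d_i+1)F_i.
\label{double}
\end{equation}

Call $a$ {\em thin} if $|J_i(a)|=2$ for all $i$. A thin index contributes $2k$ to the
left side of Equation~\ref{double}, and any other index contributes at least $2k+1$.
It remains to show that at most $M$ indices are thin.

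If $a$ is thin, then by (\ref{two}) the support of $g_a$ is the whole box
$J_1(a)\times\cdots\times J_k(a)$, which has $2^k$ elements. There are $2^kM$ contexts,
so it suffices to show that distinct thin indices $a,b$ have disjoint boxes. The function
\[
h(c)=\E[(x_a-\theta_a)(x_b-\theta_b)\mathbf 1_c]
\]
is additive. If $P(c)>0$, then independence given $c$ yields $h(c)=g_a(c)g_b(c)/P(c)$.
If $P(c)=0$, then $h$, $g_a$, and $g_b$ all vanish at $c$. So the support of $h$ is the
intersection of the two boxes.

Suppose this intersection is nonempty. Applying (\ref{two}) to $h$ shows that
$J_i(a)=J_i(b)$ for all $i$. By additivity, changing coordinate $i$ within the common box
multiplies both $g_a$ and $g_b$ by $1$ if $*\in J_i(a)$, and by $-1$ otherwise. Thus
$g_ag_b$ is a nonzero constant on the box, and $h$ has one strict sign there. Now
$h(*,\ldots,*)$ is the sum of $h$ over the contexts that contain no $*$, and the box
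includes at least one such context. Hence $h(*,\ldots,*)\ne0$. But this number is
$\Cov(x_a,x_b)$, which is zero.
\end{proof}

To finish, let $\beta_k=\sum_{j=1}^k4j\sqrt{j+1}\,2^{-j}$. We show by induction on $k$
that, when all $d_i\ge3$,
\[
F\le\Bigl(1+\frac{\beta_k}{\sqrt{k+1}}\Bigr)M.
\]
This holds for $k=0$, where $F=0$. For $k\ge1$, the induction hypothesis gives
$(d_i+1)F_i\le2M(1+\beta_{k-1}/\sqrt k)$. Every factor of $M$ is at least two, so
$d_i+1\le4M2^{-k}$ and $L\le4kM2^{-k}$. Lemma~\ref{boxes} now yields
\[
\frac FM\le1+\frac{2\sqrt k}{2k+1}\,\beta_{k-1}+4k2^{-k}
\le1+\frac{\beta_{k-1}}{\sqrt{k+1}}+4k2^{-k}
=1+\frac{\beta_k}{\sqrt{k+1}},
\]
where we used $2\sqrt{k(k+1)}\le2k+1$. By the Cauchy--Schwarz inequality,
\[
\beta_k\le4\Bigl(\sum_{j\ge1}j2^{-j}\Bigr)^{1/2}
\Bigl(\sum_{j\ge1}j(j+1)2^{-j}\Bigr)^{1/2}=4\sqrt{2\cdot8}=16.
\]
With Lemma~\ref{reduce}, this completes the proof of Theorem~\ref{count}. $\Box$

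\section*{Appendix B: Gaussian Vectors}

We prove the inequality of Theorem~\ref{gauss}. Subtract the means and use covariance as
the inner product. Let $V(u)$ be the span of the coordinates of a variable $u$. For a set
$S$ of variables, let $\pi_S$ be the projection onto the orthogonal complement of
$\sum_{u\in S}V(u)$. For any covariance matrix, $I(u,v\mid S)$ holds iff $\pi_SV(u)$ and
$\pi_SV(v)$ are orthogonal.

Let $H$ be the graph that links $u$ and $v$ when $V(u)$ and $V(v)$ are not orthogonal.
Uncorrelated sets of Gaussian variables are independent, so a scattered set lies in one
component of $H$. Deleting the other components does not increase the claimed bound. It
therefore suffices to prove the bound when $U$ is the disjoint union of $X$ and
$Z=\{z_1,\ldots,z_k\}$, the graph $H$ is connected, and
\begin{equation}
I(x,x'\mid S)\quad\mbox{for all distinct $x,x'\in X$ and all $S\subseteq Z$.}
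\label{hyp}
\end{equation}

\begin{lemma}
\label{rank}
Assume (\ref{hyp}). Let $z\in Z$ have dimension $r$, and let $S\subseteq Z\setminus\{z\}$.
Then $I(x,z\mid S)$ fails for at most $r$ members $x$ of $X$.
\end{lemma}

\begin{proof}
Let $\rho$ be the orthogonal projection onto $\pi_SV(z)$, a space of dimension at most $r$.
Then $\pi_S=\pi_{S\cup\{z\}}+\rho$, and the two summands have orthogonal ranges. By
(\ref{hyp}) for $S$ and for $S\cup\{z\}$, the spaces $\rho V(x)$, $x\in X$, are pairwise
orthogonal. Such a space is nonzero iff $I(x,z\mid S)$ fails.
\end{proof}

We use induction on $k$. By (\ref{hyp}), no link of $H$ joins two members of $X$. If $k=0$,
connectedness gives $|X|\le1$. If $k\ge1$, every member of $X$ has a neighbor in $Z$. For
$k=1$, Lemma~\ref{rank} then gives $|X|\le r_1$.

Let $k\ge2$. Form a graph over $Z$ by joining two nodes if they are linked in $H$ or have a
common neighbor in $X$. This graph is connected. Let $z$ be a leaf of one of its spanning
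trees, let $r$ be the dimension of $z$, and let $Y$ be the set of members of $X$ whose only
neighbor in $H$ is $z$. Put
\[
X'=X\setminus Y,\qquad Z'=Z\setminus\{z\},\qquad
\sigma=\sum_{z_i\in Z'}(r_i-1).
\]
We must show that $|X|\le\sigma+r$.

Suppose that $|Y|\le r-1$. By the choice of $z$, the restriction of $H$ to $X'\cup Z'$ is
connected. The induction hypothesis, applied to this marginal, gives $|X'|\le1+\sigma$.
Hence $|X|\le\sigma+r$.

Suppose instead that $|Y|\ge r$. Let $S\subseteq Z'$ and $y\in Y$. Since $y$ is uncorrelated
with $S$, the projection $\pi_S$ fixes $V(y)$ pointwise. So conditioning on $S$ does not change
the covariances between $y$ and $z$, and $I(y,z\mid S)$ fails. By Lemma~\ref{rank}, $|Y|=r$
and $I(x,z\mid S)$ holds for all $x\in X'$. As $S$ was arbitrary, (\ref{hyp}) holds with
$X'\cup\{z\}$ in place of $X$ and $Z'$ in place of $Z$. The restriction of $H$ to these
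variables is connected, because only leaves attached to $z$ have been deleted. The induction
hypothesis gives $|X'|+1\le1+\sigma$, and again $|X|=|X'|+r\le\sigma+r$. $\Box$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Becker, A., Geiger, D., and Meek, C. (2000). Perfect tree-like Markovian
distributions. {\em Proceedings of UAI}. arXiv:1301.3834.

\item Dawid, A. P. (1979). Conditional independence in statistical theory.
{\em Journal of the Royal Statistical Society B}, 41, 1--31.

\item Gavinsky, D., and Pudl\'ak, P. (2015). On the joint entropy of
$d$-wise-independent variables. arXiv:1503.08154.

\item Geiger, D., and Heckerman, D. (1990). Separable and transitive graphoids.
{\em Proceedings of UAI}. arXiv:1304.1145.

\item Geiger, D., and Heckerman, D. (1993). Dependence and relevance: A
probabilistic view. Posted in 2016 as arXiv:1611.02126.

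\item Geiger, D., and Heckerman, D. (1998). Probabilistic relevance relations.
{\em IEEE Transactions on Systems, Man, and Cybernetics, Part A}, 28(1).

\item Lovitz, B., and Petrov, F. (2021). A generalization of Kruskal's theorem on
tensor decomposition. arXiv:2103.15633.

\item Pearl, J. (1988). {\em Probabilistic Reasoning in Intelligent Systems}.
Morgan Kaufmann.

\item Pe\~na, J. M., Nilsson, R., Bj\"orkegren, J., and Tegn\'er, J. (2006).
Identifying the relevant nodes without learning the model.
{\em Proceedings of UAI}. arXiv:1206.6847.

\item Shpilka, A., and Volkovich, I. (2010). On the relation between polynomial
identity testing and finding variable disjoint factors. {\em Proceedings of ICALP}.

\item \v{S}ime\v{c}ek, P. (2026). Conditional-independence structures of four
binary variables. arXiv:2612.43101.

\item Spohn, W. (1994). On the properties of conditional independence. In
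P.~Humphreys (ed.), {\em Patrick Suppes: Scientific Philosopher}, Vol.~1. Kluwer.
\end{list}

\end{document}
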